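# Optimal finite-dimensional closures for neural fields with stochastic resets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Avitabile and Davydov obtained a neural field with stochastic resets as a limit of networks of leaky or quadratic Galves–Löcherbach neurons. Its state at each site is a probability law. We determine how well this law can be replaced by $n$ real variables that depend continuously on a bounded input. For quadratic neurons with time constant $\tau$, the smallest worst-case error in the firing rate is of order $n^{-\tau}$ on every horizon longer than $T_*$, the shortest blow-up time from the reset value. For leaky neurons it is $e^{-n\log n+O(n)}$ on every horizon. The lower bounds hold for every initial law with finite mean. The upper bounds require a bounded initial density with respect to the stationary law, and are uniform in time for a single site. For such initial laws, the same rates hold on finite horizons for excitatory fields with an external stimulus. For a population started at the reset value, an exact closure exists if and only if the neurons are quadratic, $\tau$ is an integer, and the horizon is at most $T_*$.

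## 1. Introduction

Mean-field limits of spiking networks are most useful when they close on a few macroscopic variables. A classical neural field [1] has one variable per site, and such fields arise rigorously from Hawkes networks without resets [7]. For deterministic quadratic integrate-and-fire neurons with Cauchy-distributed currents, the Ott–Antonsen ansatz gives exact fields with two variables per site [18, 16, 15].

Galves–Löcherbach (GL) networks [12] combine random spiking times with resets. Their mean-field limits are studied in [11, 8] and their replica-mean-field limits in [4, 9]. Avitabile and Davydov [3] considered spatially extended GL networks and arrived, through the Poisson Hypothesis, at a *neural field with stochastic resets*. Informally, the neuron at $x$ spikes at rate $\lambda(x,t)$, is then reset to $r(x)$, and between spikes obeys

$$
\partial_t\lambda(x,t)=\frac{\Phi(\lambda(x,t))}{\tau}+\int_D w(x,y)\beta(y,t)\,dy,\qquad \beta(y,t)=\mathbf E[\lambda(y,t)],
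$$

where $\Phi(v)=b-v$ or $\Phi(v)=b+v^2$. The state at each site is the whole law of $\lambda(x,t)$, and it is noted in [3] that the Ott–Antonsen formalism does not directly apply.

This paper asks whether the limit can be improved to a closed deterministic neural field. There is a reason to hope so. For quadratic neurons with $\tau=1$, the second moments produced by the drift and by the reset cancel, as in the proof of [3, Lemma 4.2]. Formally, this leaves the scalar equation $\partial_t\beta=b+r\beta+\int w\beta$.

We show that a cancellation of this kind occurs for every integer $\tau$. It lasts only until the time $T_*$ at which the trajectory from the reset value can first reach infinity. After that time no finite number of variables suffices. For one site driven by an arbitrary input in $[0,A]$, the results are as follows.

| Dynamics | Horizon | Best error with $n$ variables | Variables needed for error $\varepsilon$ |
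|---|---|---|---|
| quadratic | $T_*<T\le\infty$ | $\asymp n^{-\tau}$ | $\asymp\varepsilon^{-1/\tau}$ |
| leaky | $0<T\le\infty$ | $e^{-n\log n+O(n)}$ | $\sim\log(1/\varepsilon)/\log\log(1/\varepsilon)$ |

The lower bounds apply to any model, nonlinear or time-dependent, whose variables depend continuously on the input. The upper bounds come from explicit equations and assume a bounded initial density with respect to the stationary law. On finite horizons, both extend to the stimulated neural field with a nonnegative kernel.

Approximate rate models for noisy neurons have been derived by spectral truncation [2, 19] and by field-theoretic expansions [17]. The closest to our setting is [19], which treats renewal neurons and assesses the truncations numerically. We know of no earlier lower bound, or proved rate in the number of variables, for the model of [3]. For linear time-invariant systems, algebraic rates caused by delays or by kernels of finite smoothness are classical [14].

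Our lower bounds have two steps. A rapidly varying input writes a fine pattern into the law of the recently reset neurons, and the later firing rate reveals this pattern. It does so through a fractional integral of order $\tau$ in the quadratic case and through a Laplace transform in the leaky case. The Borsuk–Ulam theorem, used as in the theory of nonlinear widths [10], provides two patterns that $n$ variables cannot distinguish.

The upper bounds approximate the kernel of the renewal equation [13, 8]. They use a moving frame of Watanabe–Strogatz type [21] and a Doeblin argument, as in [6].

Section 2 defines the models, Section 3 states the results, and Section 4 contains the proofs.

## 2. Formal model definition

We first describe a single site. Fix $b,\tau,A>0$ and $r\ge0$.

**Assumption A.** Either $\Phi(v)=b-v$ (the leaky case) or $\Phi(v)=b+v^2$ (the quadratic case).

**Definition 2.1 (Driven population).** Let $I\ge0$ be a bounded measurable input, and let $\mu_0$ be a law on $[0,\infty)$ with finite mean. The process $\lambda$ has initial law $\mu_0$ and solves

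$$
d\lambda(t)=\Big(\frac{\Phi(\lambda(t))}{\tau}+I(t)\Big)dt+\big(r-\lambda(t-)\big)N(dt),
$$

where $N$ has stochastic intensity $\lambda(t-)$. Its firing rate is $\beta_I(t)=\mathbf E[\lambda(t)]$.

We construct $N$ from the points of a planar Poisson process that lie under the graph of $\lambda$ [5]. Let $v(t,s)$ solve $\partial_tv=\Phi(v)/\tau+I(t)$ with $v(s,s)=r$, and put

$$
S(t,s)=\exp\Big(-\int_s^tv(u,s)\,du\Big),\qquad f=-\partial_tS=vS .
$$

In the quadratic case, a trajectory starting at time $s$ can be written as

$$
v=-\tau\dot y/y,\qquad \ddot y=-\frac{b/\tau+I}{\tau}\,y,\qquad y(s)=1. \tag{2.1}
$$

Its survival probability is $y^\tau$, up to the first zero of $y$. A spike therefore occurs almost surely before blow-up, and we set $S=f=0$ from the blow-up time on. For inputs bounded by $A$, the shortest blow-up time from $r$ is

$$
T_*=\int_r^\infty\frac{\tau\,dv}{b+\tau A+v^2}.
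$$

In both cases, each reset is followed by a silent period of fixed length with probability bounded below. Hence the mean number of spikes in a unit interval is bounded, whatever the initial state, and $\beta_I$ is locally integrable. The time of the last spike before $t$ has density $S(t,s)\beta_I(s)$, so

$$
\mathbf P\big(N(t_1,t]=0\big)+\int_{t_1}^tS(t,s)\beta_I(s)\,ds=1. \tag{2.2}
$$

We set $I=0$ at negative times. The stationary law $\pi$ of the undriven neuron is the image of $\beta_*S(0,s)\,ds$, $s<0$, under $s\mapsto v(0,s)$, where $\beta_*$ is a normalising constant. We call $\mu_0$ **regular** if it has a bounded density with respect to $\pi$.

**Definition 2.2 (Closure).** An *$n$-variable closure* on $[0,T)$ assigns a measurable function $\tilde\beta_I$ to each input $I:[0,T)\to[0,A]$. For each $t\in(0,T)$ we require a state $Z_t(I)\in\mathbb R^n$, continuous in $I$ for the supremum norm, such that:

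1. $Z_t(I)$ and $\tilde\beta_I|_{[0,t]}$ depend only on $I|_{[0,t]}$;
2. $\tilde\beta_I|_{(t,T)}$ depends only on $Z_t(I)$ and $I|_{(t,T)}$.

The optimal error is $E_n(T)=\inf\sup_I\|\tilde\beta_I-\beta_I\|_{L^\infty(0,T)}$, where the infimum is over all such closures.

This definition includes every non-explosive system $\dot z=F(t,z,I)$, $\tilde\beta=G(t,z,I)$ in $\mathbb R^n$ with $F$ locally Lipschitz and $G$ measurable. The closure may be tailored to $\mu_0$. It thus also covers reductions of Ott–Antonsen type, which hold only for special initial laws.

**Definition 2.3 (Stimulated neural field).** Let $D\subset\mathbb R$ be a bounded measurable set. Let $w:D^2\to[0,\infty)$ and $r:D\to[0,\infty)$ be bounded and measurable, and let the stimulus $J(x,t)\in[0,A]$ be measurable. At each site $x$, the process $\lambda(x,\cdot)$ follows Definition 2.1 with reset value $r(x)$ and input

$$
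I(x,t)=J(x,t)+\int_Dw(x,y)\beta(y,t)\,dy,\qquad\beta(y,t)=\mathbf E[\lambda(y,t)].
$$

The field is *homogeneous* if $r(x)$, the initial law and $\int_Dw(x,y)\,dy$ do not depend on $x$.

The stimulus is our addition: for $J=0$ this is the equation of [3, Definition 2.1]. We take $w\ge0$ so that intensities remain nonnegative.

## 3. Main results

The first result bounds the accuracy of every closure, even when the error is integrated in time.

**Theorem 3.1 (Lower bounds).** *Let $\mu_0$ have finite mean and let $0<T<\infty$, with $T>T_*$ in the quadratic case. There is $c>0$ such that, for all $n\ge1$, every $n$-variable closure satisfies*

$$
\sup_I\int_0^T|\tilde\beta_I-\beta_I|\,dt\ \ge\ \begin{cases}c\,n^{-\tau}&\text{in the quadratic case,}\\ (c/n)^n&\text{in the leaky case.}\end{cases} \tag{3.1}
$$

These rates are attained in the uniform norm, and for all time.

**Theorem 3.2 (Upper bounds).** *Let $\mu_0$ be regular. There is $C$ such that, for all $n\ge1$,*

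$$
E_n(\infty)\ \le\ \begin{cases}C\,n^{-\tau}&\text{in the quadratic case,}\\ (C/n)^n&\text{in the leaky case.}\end{cases} \tag{3.2}
$$

*The leaky closures are time-invariant polynomial differential equations. The quadratic closures are differential equations whose variables are periodically reinitialised. On a finite horizon $T$ they can be taken time-invariant, with $C$ depending on $T$.*

Together these theorems give the table in the introduction. The next result shows that the condition $T>T_*$ cannot be removed, and identifies all cases of exact closure.

**Theorem 3.3 (Exact closures).** *Let $\mu_0=\delta_r$. A closure on $[0,T)$ with finitely many variables and zero error exists if and only if $\Phi$ is quadratic, $\tau$ is an integer, and $T\le T_*$. In that case $\tau$ variables suffice.*

Finally, recurrent coupling does not change the rates.

**Theorem 3.4 (Neural fields).** *Consider Definition 2.3 on a finite horizon $T$. Assume that the initial laws are measurable in $x$ and regular, with a common bound on their densities.*

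1. *For each stimulus there is a unique solution with bounded $\beta$. For all large $n$ there is a deterministic field with $z(x,t)\in\mathbb R^n$,*
$$
\partial_tz=F\Big(r(x),z,\,J+\int_Dw(x,y)\tilde\beta(y,t)\,dy\Big),\qquad\tilde\beta=G(z),
$$
*for which $\sup_{J,x,t}|\tilde\beta-\beta|$ is at most the right-hand side of (3.2). Here $C$ depends on $T$ and on the field.*
2. *Apply a stimulus $J(t)$ either at one site $x$ of any such field, or uniformly to a homogeneous field. In the quadratic case assume $T>T_*$, with $T_*$ computed from $r(x)$. Then every $n$-variable closure of the map $J\mapsto\beta(x,\cdot)$ satisfies (3.1).*

A deterministic field with $n$ variables per site, coupled through spatial integrals, yields an $n$-variable closure when one site is stimulated. Part 2 therefore shows that part 1 is optimal. We do not determine the best constants, and we do not claim that part 1 is uniform in time.

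## 4. Proofs

The letters $c,C$ denote positive constants that may change from line to line and never depend on $n$.

### 4.1. Proof of Theorem 3.1

The theorem follows from a statement about pairs of inputs.

**Proposition 4.1.** *Let $0<t_1<T<\infty$ and $a_0>0$, and let $I_0\ge a_0$ be a bounded input. In the leaky case, assume that near $t_1$ the function $\Phi(r)/\tau+I_0$ has constant sign and is bounded away from zero. In the quadratic case, assume that $v(\cdot,t_1)$ blows up before $T$ under $I_0$.*

*For all large $n$ and every continuous map $Z:\{I:\|I-I_0\|_\infty\le a_0\}\to\mathbb R^n$, there is a Lipschitz function $P$, vanishing outside $(0,t_1)$ and with $\|P'\|_\infty\le a_0$, such that $I_\pm=I_0\pm P'$ satisfy $Z(I_+)=Z(I_-)$ and*

$$
\mathcal G:=\|\beta_{I_+}-\beta_{I_-}\|_{L^1(t_1,T)}
$$

*is at least the right-hand side of (3.1). In the quadratic case, moreover, $\|P\|_\infty\le C/n$. The constants do not depend on $Z$.*

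We perturb the input on a short window $[t_0,t_1]$ of length $\ell$. Write $v_0$ for $v$ under $I_0$, and put $\Lambda(s)=v_0(t_1,s)$. Then

$$
\Lambda'(s)=-\Big(\frac{\Phi(r)}\tau+I_0(s)\Big)\exp\Big(\frac1\tau\int_s^{t_1}\Phi'(v_0(u,s))\,du\Big). \tag{4.1}
$$

For small $\ell$, the map $\Lambda$ is therefore bi-Lipschitz, with constants independent of $\ell$. Its image is an interval $U$ with endpoint $r$. We also take $\ell$ so small that, for all inputs within $a_0$ of $I_0$, neurons reset in the window remain in $[0,r+1]$ until $t_1$.

A *pattern* is a function $\varphi\in C^1(\mathbb R)$ that vanishes outside $U$ and is $C^2$ on $U$, with $|\varphi''|\le a$. Here $a$ is a small constant. Put

$$
P=\varphi'\circ\Lambda\ \text{ on }[t_0,t_1],\qquad P=0\ \text{ elsewhere},\qquad I_\varphi=I_0+P'.
$$

For small $a$ we have $\|P'\|_\infty\le a_0$, and $\Phi(r)/\tau+I_\varphi$ keeps a constant sign on the window.

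A subscript $\varphi$ refers to the input $I_\varphi$. Let $\mu_\varphi$ be the law of $\lambda_\varphi(t_1)$, and let $\nu_\varphi$ be the part of it coming from paths that spike in the window. Thus $\nu_\varphi$ is the image of $m_\varphi(s)\,ds$ under $v_\varphi(t_1,\cdot)$, where $m_\varphi(s)=S_\varphi(t_1,s)\beta_\varphi(s)$ on the window. Put $\epsilon_\varphi=\|m_\varphi-m_0\|_1$.

**Lemma 4.2 (Writing a pattern).** *For small $\ell$ and $a$, with constants independent of both,*

$$
\int\varphi\,d(\nu_{-\varphi}-\nu_\varphi)\ge c\|\varphi'\|_2^2-\|\varphi\|_\infty(\epsilon_\varphi+\epsilon_{-\varphi}). \tag{4.2}
$$

*In the leaky case $\epsilon_\varphi\le C\|\varphi'\|_1$. In the quadratic case, for every $K$,*

$$
\epsilon_\varphi\le C_K\|\varphi'\|_\infty+2\,\mathbf P\Big(\sup_{[0,t_1]}\lambda_0>K\Big). \tag{4.3}
$$

*Proof.* Fix $s$ in the window and put $u_\pm(t)=v_{\pm\varphi}(t,s)-v_0(t,s)\mp P(t)$. Then $u_\pm(s)=\mp P(s)$ and $|\dot u_\pm|\le C(|u_\pm|+|P|)$. Since $P(t_1)=0$, Gronwall's lemma gives

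$$
v_{\pm\varphi}(t_1,s)=\Lambda(s)\mp P(s)+O\big(\ell|P(s)|+\|P\|_1\big).
$$

We also have $\varphi(\Lambda(s)+u)=\varphi(\Lambda(s))+P(s)u+O(au^2)$. For small $\ell$ and $a$, Young's inequality yields

$$
\varphi(v_{-\varphi}(t_1,s))-\varphi(v_\varphi(t_1,s))\ge P(s)^2-C\|P\|_1^2. \tag{4.4}
$$

Almost surely $\lambda_0$ is continuous and positive at $t_1$. By Fatou's lemma, $\beta_0$ is bounded below near $t_1$, and hence so is $m_0$. Also $\int m_0\le1$ and $\|P\|_1^2\le\ell\|P\|_2^2$. Integrating (4.4) against $m_0$ thus gives at least $(c-C\ell)\|P\|_2^2$, and $\|P\|_2$ is comparable to $\|\varphi'\|_2$. Replacing $m_0$ by $m_{\pm\varphi}$ costs the last term in (4.2).

To bound $\epsilon_\varphi$, construct $\lambda_\varphi$ and $\lambda_0$ from the same initial value and Poisson process. They agree up to $t_0$, and their spike trains separate at rate $|\lambda_\varphi-\lambda_0|$. The quantity $\epsilon_\varphi$ is at most twice the probability of separation by $t_1$. Before separation, $u=\lambda_\varphi-\lambda_0-P$ is reset to $-P(s)$ at each spiking time $s$.

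In the leaky case $\dot u=-(u+P)/\tau$ between spikes. So, before separation,

$$
|\lambda_\varphi(t)-\lambda_0(t)|\le|P(t)|+\int|P|\,dN_0+\|P\|_1/\tau .
$$

The rate $\beta_0$ is bounded in this case. Taking expectations and integrating over the window gives $\epsilon_\varphi\le C\|P\|_1\le C\|\varphi'\|_1$.

In the quadratic case, stop also when $\lambda_0$ exceeds $K$. If $\|P\|_\infty$ is small in terms of $K$, Gronwall's lemma gives $|\lambda_\varphi-\lambda_0|\le C_K\|P\|_\infty\le1$ until then, which proves (4.3). Otherwise (4.3) holds after enlarging $C_K$. ∎

In the leaky case, the last term of (4.2) is at most $C\|\varphi'\|_1^2\le C\ell\|\varphi'\|_2^2$. We take $\ell$ small enough to absorb it. In the quadratic case, we take $\ell$ so small that nonzero solutions of the equation in (2.1) have at most one zero in the window. From now on $\ell$ and $a$ are fixed.

Let $S(t\,|\,v)$ be the probability that a neuron in state $v$ at time $t_1$ does not spike in $(t_1,t]$ under $I_0$.

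**Lemma 4.3 (Two indistinguishable patterns).** *Let $\xi\mapsto\varphi_\xi$ be an odd continuous map from the sphere $\mathbb S^{n+4}$ to the patterns in a finite-dimensional space. For some $\varphi=\varphi_\xi$, the inputs $I_\pm=I_{\pm\varphi}$ satisfy $Z(I_+)=Z(I_-)$, and*

$$
\sigma:=\mu_{-\varphi}-\mu_\varphi=\nu_{-\varphi}-\nu_\varphi .
$$

*Moreover, $\Delta(t)=\int S(t\,|\,v)\,\sigma(dv)$ satisfies*

$$
\sup_{[t_1,T]}|\Delta|\le\int_{t_1}^T|\Delta'|\le2\mathcal G. \tag{4.5}
$$

*Proof.* The measure $\mu_\varphi-\nu_\varphi$ describes neurons that are silent in the window. It depends on $\varphi$ only through a continuous vector $Q(\varphi)$ with at most four entries.

- In the quadratic case, $Q$ is the fundamental matrix of (2.1) across the window. It determines the survival probability $y(t_1)_+^\tau$ and the final state $-\tau\dot y(t_1)/y(t_1)$.
- In the leaky case, a silent trajectory is $\lambda(t_0)e^{-(t-t_0)/\tau}+k_\varphi(t)$ with $k_\varphi$ affine in $\varphi$. We take $Q=\big(k_\varphi(t_1),\int_{t_0}^{t_1}k_\varphi\big)$.

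The Borsuk–Ulam theorem states that a continuous map $\mathbb S^d\to\mathbb R^d$ takes equal values at some pair of antipodal points. Applied to $\xi\mapsto(Z(I_{\varphi_\xi}),Q(\varphi_\xi))$, it gives the first assertion.

Both inputs equal $I_0$ after $t_1$. With $\gamma=\beta_{I_+}-\beta_{I_-}$, equation (2.2) gives $\Delta(t)=\int_{t_1}^tS(t,s)\gamma(s)\,ds$. Hence $\Delta(t_1)=0$ and $\Delta'(t)=\gamma(t)-\int_{t_1}^tf(t,s)\gamma(s)\,ds$. Since $\int f(t,s)\,dt\le1$, we obtain (4.5). ∎

*Proof of Proposition 4.1, quadratic case.*

**Step 1: choice of patterns.** Put $M=2(n+4)$ and $h=|U|/M$. Identify $\xi\in\mathbb S^{n+4}$ with a polynomial of degree at most $n+4$. At least $M/2$ of the values $\xi(0),\dots,\xi(M-1)$ are nonzero. By compactness, there is $\delta>0$ such that, for every $\xi$, at least $M/2$ of them have modulus at least $\delta$.

Let $\zeta_i(\xi)$ be $\xi(i)/\delta$ truncated to $[-1,1]$. Fix a nonzero $\chi\in C_c^\infty(0,1)$ with zero mean and $|\chi''|\le1$, and set

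$$
\varphi_\xi(v)=ah^2\sum_{i=0}^{M-1}\zeta_i(\xi)\,\chi\Big(\frac{v-r}h-i\Big). \tag{4.6}
$$

This family is odd and continuous. It satisfies $\|\varphi_\xi\|_\infty\le Ch^2$, $\|\varphi_\xi'\|_\infty\le Ch$ and $\|\varphi_\xi'\|_2^2\ge ch^2$. In particular $\|P\|_\infty\le C/n$.

Since $\sup_{[0,t_1]}\lambda_0$ is almost surely finite, (4.3) shows that $\epsilon_{\varphi_\xi}\to0$ uniformly in $\xi$ as $n\to\infty$. For large $n$, the pattern given by Lemma 4.3 therefore satisfies

$$
\int\varphi\,d\sigma\ge ch^2,\qquad\operatorname{supp}\sigma\subset[r,r+1]. \tag{4.7}
$$

This step does not use the blow-up assumption.

**Step 2: the firing rate determines a fractional integral of $\sigma$.** Let $y_1,y_2$ solve the equation in (2.1) with data $(1,0)$ and $(0,1)$ at $t_1$. Put $X=\tau y_1/y_2$, so that $\dot X=-\tau/y_2^2$. Between $t_1$ and the next zero of $y_2$, the function $X$ decreases from $+\infty$ to $-\infty$. It equals $r$ at the blow-up time $t_2<T$ of $v_0(\cdot,t_1)$.

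A neuron starting from $v$ has $y=y_1-vy_2/\tau$. So, for $t_1<t\le t_2$,

$$
\Delta(t)=\Big(\frac{y_2(t)}\tau\Big)^\tau H(X(t)),\qquad H(u)=\int(u-v)_+^\tau\,\sigma(dv). \tag{4.8}
$$

On the compact time interval where $r\le X\le r+1$, the function $y_2$ is $C^1$ and bounded away from zero. By (4.5),

$$
\int_r^{r+1}|H'(u)|\,du\le C\mathcal G. \tag{4.9}
$$

**Step 3: duality.** Let $k=\lfloor\tau\rfloor+1$ and define

$$
\mathcal D\varphi(u)=\frac{(-1)^k}{\Gamma(k-\tau)}\int_u^\infty(u'-u)^{k-\tau-1}\varphi^{(k)}(u')\,du'.
$$

This function vanishes for $u>r+1$. The beta integral and Taylor's formula give $\varphi(v)=\Gamma(\tau)^{-1}\int_v^\infty(u-v)^{\tau-1}\mathcal D\varphi(u)\,du$. By Fubini's theorem,

$$
\int\varphi\,d\sigma=\frac1{\Gamma(\tau+1)}\int_r^{r+1}H'(u)\,\mathcal D\varphi(u)\,du .
$$

The function $\mathcal D\chi$ is bounded and vanishes for $u>1$. Integrating by parts $k$ times shows that it is $O(|u|^{-1-\tau})$ as $u\to-\infty$. Thus $\sum_i|\mathcal D\chi(u-i)|\le C$, and scaling gives $\|\mathcal D\varphi\|_\infty\le Ch^{2-\tau}$. With (4.7) and (4.9) we get $ch^2\le Ch^{2-\tau}\mathcal G$, so $\mathcal G\ge cn^{-\tau}$. ∎

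*Proof of Proposition 4.1, leaky case.* We use a standard fact: for polynomials of degree at most $d$ on a fixed interval, the supremum norm, the $L^2$ norm and the largest coefficient are comparable up to factors $C^d$.

Let $d=n+8$. The polynomials of degree at most $d$ with double zeros at both ends of $U$ form a space of dimension $n+5$. Extend them by zero outside $U$, and apply Lemma 4.3 to the sphere $\sup_U|\varphi''|=a$ in this space.

Since $Q$ is affine, $Q(\varphi)=Q(-\varphi)$ implies $Q(\pm\varphi)=Q(0)$. Hence $v_{\pm\varphi}(t_1,t_0)=\Lambda(t_0)$. By the analogue of (4.1), the maps $v_{\pm\varphi}(t_1,\cdot)$ are monotone, so $\sigma$ is supported in $U$.

Lemma 4.2 gives $\int\varphi\,d\sigma\ge c\|\varphi'\|_2^2\ge e^{-Cn}$. The coefficients of $\varphi$ are at most $e^{Cn}$. Therefore some moment $M_j=\int v^j\,d\sigma$ with $j\le d$ satisfies $|M_j|\ge e^{-Cn}$.

Now $S(t\,|\,v)=S(t\,|\,0)e^{-u(t)v}$, where $u(t)=\tau(1-e^{-(t-t_1)/\tau})$. By (4.5), the Laplace transform of $\sigma$ is at most $C\mathcal G$ in modulus on $[0,u(T)]$. For $d\le k\le2d$, its Taylor polynomial of degree $k$ is then bounded there by $C\mathcal G+C^k/k!$. One coefficient of this polynomial is $\pm M_j/j!$. Consequently

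$$
\mathcal G+\frac1{k!}\ge\frac{e^{-C_1n}}{d!},
$$

with $C_1$ independent of $k$.

Choose $k=d+\lceil(C_1n+1)/\log d\rceil$, which is at most $2d$ for large $n$. Then $k!\ge d!\,e^{C_1n+1}$, so $\mathcal G\ge e^{-C_1n}/(2\,d!)\ge(c/n)^n$. ∎

*Proof of Theorem 3.1.* Take a constant input $I_0\in(0,A)$ and $a_0=\min(I_0,A-I_0)$. In the leaky case choose $I_0\ne-\Phi(r)/\tau$ and any $t_1\in(0,T)$. In the quadratic case choose $I_0$ close to $A$ and $t_1$ small, so that $v(\cdot,t_1)$ blows up before $T$.

Apply Proposition 4.1 to $Z=Z_{t_1}$. After $t_1$ the closure gives the same output for $I_+$ and $I_-$, so its error is at least $\mathcal G/2$ for one of them. This proves (3.1) for large $n$. Small $n$ follow by adding dummy variables and decreasing $c$. ∎

**Remark 4.4.** In the quadratic case, a polynomial lower bound survives two restrictions on the input.

*Smooth inputs.* Suppose that $\mu_0$ has bounded support, and admit only inputs whose first $j$ derivatives are bounded by $1$. Choose $t_1$ so small that $\lambda_0$ is bounded on $[0,t_1]$, which removes the last term of (4.3). Replace $h^2$ by $h^{j+2}$ in (4.6). For small $a$ the inputs are admissible, and the proof gives $ch^{2j+2}\le Ch^{j+2-\tau}\mathcal G$. The error is thus at least $cn^{-\tau-j}$.

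*No stimulus.* Fix the input, for instance the recurrent input at one site of the field of [3], and let $T$ exceed the blow-up time of $v(\cdot,0)$. Suppose a model predicts the rate from $n$ numbers that depend continuously, in total variation, on the initial law $\mu_0\le2\pi$. Take $U=[r,r+1]$, where the density of $\pi$ is bounded below, and use the initial laws $\pi\pm h^{-2}\varphi_\xi(v)\,dv$ with $a$ small. By the Borsuk–Ulam theorem, the model confuses one such pair. Their difference satisfies (4.7), so Steps 2 and 3 with $t_1=0$ give an error of at least $cn^{-\tau}$.

### 4.2. Proof of Theorem 3.2

In this subsection inputs take values in $[-b/(2\tau),A]$. The negative values will be needed for Theorem 3.4. The drift at $0$ remains positive, so the construction of Section 2 still applies. Constants depend on $b,\tau,A$ and on upper bounds for $r$ and $d\mu_0/d\pi$.

Extend $\beta=\beta_I$ to $s<0$ by $\beta(s)=\beta_*\frac{d\mu_0}{d\pi}(v(0,s))$, and by zero where $S(0,s)=0$. The law of $\lambda(t)$ is then the image of $S(t,s)\beta(s)\,ds$ under $v(t,\cdot)$. Thus, for $t\ge0$,

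$$
\int_{-\infty}^tS(t,s)\beta(s)\,ds=1,\qquad\beta(t)=\int_{-\infty}^tf(t,s)\beta(s)\,ds. \tag{4.10}
$$

We first write $S$ explicitly. In the leaky case, let $\dot V=(b-V)/\tau+I$, with $V=b$ for $t\le0$. Then $b/2\le V\le b+\tau A$ and $v(t,s)=V(t)+(r-V(s))e^{-(t-s)/\tau}$. Therefore

$$
S(t,s)=e^{-\int_s^tV}\exp\Big(\tau(V(s)-r)\big(1-e^{-(t-s)/\tau}\big)\Big). \tag{4.11}
$$

In the quadratic case $S(t,s)=0$ whenever $t-s\ge L:=\int_0^\infty\tau(b/2+v^2)^{-1}dv$. Here we use the complex Riccati equation that also underlies [16].

**Lemma 4.5 (Moving frame).** *Consider the quadratic case on a bounded time interval. Let $W=V+iR$ solve $\dot W=(b+W^2)/\tau+I$, with $W=i$ at the left endpoint. Put*

$$
\alpha=\arctan\frac{r-V}R,\qquad\theta(t,s)=\alpha(s)+\frac1\tau\int_s^tR,\qquad g(\theta)=\begin{cases}\cos^\tau\theta,&|\theta|<\pi/2,\\0,&\text{otherwise.}\end{cases}
$$

*Then*

$$
S(t,s)=e^{-\int_s^tV}\frac{g(\theta(t,s))}{g(\alpha(s))}. \tag{4.12}
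$$

*Moreover $|W|\le C$, $R\ge c$, $\cos\alpha\ge c$ and $\partial_s\theta\le-c$. These constants depend on the interval and the input only through the length of the interval and a bound on $\int|I|$.*

*Proof.* Write $W=-\tau\dot y/y$, where $y$ is the complex solution of (2.1) with data $(1,-i/\tau)$. Gronwall's lemma bounds $y$ and $\dot y$. The Wronskian $\operatorname{Im}(\bar y\dot y)=-1/\tau$ is constant, so $|y|$ is bounded below and $R=|y|^{-2}$. This gives the first three bounds.

Differentiation shows that $v(t,s)=V(t)+R(t)\tan\theta(t,s)$ until $\theta$ reaches $\pi/2$. Integrating in $t$ gives (4.12). Finally, differentiating $r=V+R\tan\alpha$ gives

$$
\partial_s\theta(t,s)=-\Big(\frac{\Phi(r)}\tau+I(s)\Big)\frac{\cos^2\alpha(s)}{R(s)}\le-c.\qquad∎
$$

The last bound lets us estimate integrals in $s$ by integrals in $\theta$.

**Lemma 4.6 (Bounded rates).** *There is $K>r$ such that, for all $t$,*

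$$
\int_{-\infty}^tf(t,s)\mathbf 1_{\{v(t,s)>K\}}\,ds\le\tfrac12, \tag{4.13}
$$

*and $\beta\le\max(2K,\sup_{s<0}\beta(s))$. On a finite horizon $T$, the constant $K$ can be chosen to depend on the input only through a bound on $\int_0^T|I|$.*

*Proof.* In the leaky case, $v$ is bounded both by $\max(r,b+\tau A)$ and by $\max(r,b)+\int|I|$.

In the quadratic case, use the frame on $[t-L,t]$. We have $f\le C(g+|g'|)(\theta)$, and for large $K$ the condition $v>K$ forces $\theta>\pi/2-C/K$. The integral in (4.13) is thus at most $CK^{-\tau}$.

Reaching $K$ from $r$ takes at least some time $\ell_0>0$. By (4.10), $\beta(t)\le K+\frac12\sup_{s\le t-\ell_0}\beta(s)$. Induction over intervals of length $\ell_0$ gives the bound on $\beta$. ∎

**Lemma 4.7 (Changing the kernel).** *Let $\tilde S(t,s)$ be defined for $0\le t\le T<\infty$ and $s\le t$. Assume that it is absolutely continuous in $t$ and that $\tilde S(t,t)=1$. With $\tilde f=-\partial_t\tilde S$, suppose that for all $t\le T$*

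$$
\int_{-\infty}^t|\tilde S-S|\,ds\le\delta_0,\qquad\int_{-\infty}^t|\tilde f-f|\,ds\le\delta_1 .
$$

*Let $\tilde\beta$ be bounded, equal to $\beta$ at negative times, and satisfy $\tilde\beta(t)=\int_{-\infty}^t\tilde f(t,s)\tilde\beta(s)\,ds$ on $[0,T]$. Then*

$$
\|\tilde\beta-\beta\|_\infty\le C(\delta_0+\delta_1)\|\tilde\beta\|_\infty,\qquad\sup_{t\le T}\Big|\int_0^t(\tilde\beta-\beta)\Big|\le C_T\,\delta_0\|\tilde\beta\|_\infty,
$$

*where $C$ does not depend on $T$.*

*Proof.* Put $\gamma=\tilde\beta-\beta$ and $\eta(t)=\int_0^tS(t,s)\gamma(s)\,ds$. The quantity $\int_{-\infty}^t\tilde S\tilde\beta\,ds$ is constant in $t$. Together with (4.10), this gives

$$
\eta(t)=\int_{-\infty}^t(S-\tilde S)(t,s)\tilde\beta(s)\,ds-\int_{-\infty}^0(S-\tilde S)(0,s)\tilde\beta(s)\,ds,
$$

$$
\eta'(t)=\gamma(t)-\int_0^tf(t,s)\gamma(s)\,ds=\int_{-\infty}^t(\tilde f-f)(t,s)\tilde\beta(s)\,ds. \tag{4.14}
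$$

Hence $|\eta|\le2\delta_0\|\tilde\beta\|_\infty$ and $|\eta'|\le\delta_1\|\tilde\beta\|_\infty$.

**Step 1: loss of memory.** Drive two neurons by the same Poisson process, starting from arbitrary states. They spike together at a rate equal to the smaller of their intensities, and they coincide afterwards.

The drift is at least $b/(4\tau)$ on $[0,b/4]$. So a neuron that has been silent for a time $\ell_1$ has intensity at least some $c_1(\ell_1)>0$. Mean spike counts are bounded. For small $\ell_1$, both intensities are therefore at least $c_1$ during an expected time of at least $1/2$ in any unit interval.

The probability $\rho$ of a common spike in that interval thus satisfies $\rho\ge c_1(1/2-\rho)$, so $\rho\ge c$. Let $\Pi_{u,t}$ be the law at time $t$ of a neuron started from $r$ at time $u$. Iterating gives

$$
\|\Pi_{u,t}-\Pi_{0,t}\|_{TV}\le Ce^{-c(t-u)}. \tag{4.15}
$$

**Step 2: the uniform bound.** Let $\sigma_t=\int_0^t\eta'(u)\Pi_{u,t}\,du$. Subtracting $\eta(t)\Pi_{0,t}$ and using (4.15) gives $\|\sigma_t\|_{TV}\le C(\|\eta\|_\infty+\|\eta'\|_\infty)$.

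Let $\beta^{(u)}$ be the firing rate of the neuron started at time $u$, and put $\gamma^*(s)=\eta'(s)+\int_0^s\eta'(u)\beta^{(u)}(s)\,du$. Conditioning on the last reset shows that $\sigma_t$ is the image of $S(t,s)\gamma^*(s)\,ds$ under $v(t,\cdot)$.

The total mass of $\sigma_t$ is $\eta(t)$, so $\gamma^*$ solves the same Volterra equation (4.14) as $\gamma$. Since $f$ is bounded near the diagonal, that equation has a unique locally integrable solution. Hence $\gamma^*=\gamma$ almost everywhere. Splitting the first integral in (4.14) at $v=K$ and using (4.13), we obtain

$$
|\gamma(t)|\le|\eta'(t)|+K\|\sigma_t\|_{TV}+\tfrac12\|\gamma\|_\infty .
$$

This proves the first estimate.

**Step 3: the integrated bound.** Integration by parts gives

$$
\int_0^t\gamma=\eta(t)+\int_0^t\partial_sS(t,s)\Big(\int_0^s\gamma\Big)ds .
$$

By (4.11) or (4.12), $\partial_sS$ is bounded near the diagonal and $\int|\partial_sS|\,ds\le C$. Thus $\int e^{-\kappa(t-s)}|\partial_sS|\,ds\le1/2$ for large $\kappa$. Taking suprema with weight $e^{-\kappa t}$ proves the second estimate. ∎

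*Proof of Theorem 3.2.* We construct kernels $\tilde S$ for which the equation for $\tilde\beta$ is finite-dimensional. For a given input it will be linear with bounded coefficients, so $\tilde\beta$ is locally bounded. Once $\delta_0+\delta_1$ is small, Lemmas 4.6 and 4.7 give $\|\tilde\beta\|_\infty\le C$ and an error of at most $C(\delta_0+\delta_1)$. It suffices to treat large $n$, since $\tilde\beta=0$ has bounded error.

**Leaky case.** Replace the second exponential in (4.11) by its Taylor polynomial of degree $N$. Its argument is bounded and $V\ge b/2$, so $\delta_0,\delta_1\le C^N/N!$ on every horizon. Expanding the powers gives

$$
\tilde S(t,s)=e^{-\int_s^tV}\sum_{j=0}^Nc_j(V(s))\,e^{-j(t-s)/\tau},
$$

with polynomials $c_j$. Let $z_j(t)$ be the integral of the $j$th term against $\tilde\beta(s)\,ds$. Then

$$
\dot V=\frac{b-V}\tau+I,\qquad\dot z_j=-\Big(V+\frac j\tau\Big)z_j+c_j(V)\tilde\beta,\qquad\tilde\beta=\sum_{j=0}^N\Big(V+\frac j\tau\Big)z_j. \tag{4.16}
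$$

This system has $N+2$ variables and error at most $C^N/N!$, which proves (3.2).

**Quadratic case, finite horizon.** Use the frame on $[-L,T]$. There $|\theta|\le\Theta$ for all admissible inputs, for some constant $\Theta$. Periodise $g$ with period $2\pi/\omega=2\Theta+2\pi$; this does not change it on $[-\Theta,\Theta]$.

Take a real even Schwartz function $\psi$ whose Fourier transform equals $1$ near zero and is supported in $[-\omega,\omega]$. Convolving $g$ with $N\psi(N\,\cdot)$ gives a trigonometric polynomial $g_N=\sum_{|j|\le N}a_je^{ij\omega\theta}$. We claim that, over one period,

$$
\|g_N-g\|_1\le CN^{-\tau-1},\qquad\|g_N'-g'\|_1\le CN^{-\tau}. \tag{4.17}
$$

Indeed, $|g^{(k)}(\theta)|\le C_k\operatorname{dist}(\theta,\pm\pi/2)^{\tau-k}$. Use a smooth cutoff at scale $1/N$ to write $g=g_a+g_b$, where $g_a$ is supported within $2/N$ of the singular points and $g_b$ vanishes within $1/N$ of them. Then

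$$
\|g_a^{(j)}\|_1\le CN^{j-\tau-1}\quad(j=0,1),\qquad\|g_b^{(k)}\|_1\le C_kN^{k-\tau-1}\quad(k>\tau+1).
$$

All moments of $\psi$ of positive order vanish. By Taylor's formula, convolution therefore changes $g_b^{(j)}$ by at most $C_kN^{-k}\|g_b^{(k+j)}\|_1$ in $L^1$. This proves (4.17). Taylor's formula and the decay of $\psi$ also give $|g_N-g|\le CN^{-\tau-1}$ on the range of $\alpha$, which stays away from $\pm\pi/2$.

Define $\tilde S$ by replacing both occurrences of $g$ in (4.12) by $g_N$, and set $\tilde S=0$ for $s<-L$. Lemma 4.5 and (4.17) give

$$
\delta_0\le CN^{-\tau-1},\qquad\delta_1\le CN^{-\tau}. \tag{4.18}
$$

The variables

$$
z_j(t)=\int_{-L}^te^{-\int_s^tV}\,\frac{e^{ij\omega\theta(t,s)}}{g_N(\alpha(s))}\,\tilde\beta(s)\,ds
$$

satisfy the closed system

$$
\begin{aligned}
\dot W&=\frac{b+W^2}\tau+I,\\
\dot z_j&=-\Big(V-\frac{ij\omega R}\tau\Big)z_j+\frac{e^{ij\omega\alpha}}{g_N(\alpha)}\,\tilde\beta,\\
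\tilde\beta&=\sum_{|j|\le N}a_j\Big(V-\frac{ij\omega R}\tau\Big)z_j .
\end{aligned} \tag{4.19}
$$

Since $z_{-j}=\bar z_j$, this system has $2N+3$ real variables. Its error is at most $C_TN^{-\tau}$.

**Quadratic case, infinite horizon.** For $s\in[lL,(l+1)L)$, where $l\ge-1$ is an integer, define $\tilde S$ as above using the frame on $[lL,(l+3)L]$. Multiply it by $\zeta(t-lL)$, where $\zeta$ is smooth, equals $1$ on $[0,2L]$ and vanishes on $[3L,\infty)$.

For these $s$ we have $S(t,s)=\zeta(t-lL)S(t,s)$, because $S(t,s)=0$ once $t\ge(l+2)L$. At most three values of $l$ contribute at any time. Hence (4.18) holds with constants independent of the horizon.

Each $l$ requires one copy of the variables $(W,z_j)$. This copy receives the source term of (4.19) during $[lL,(l+1)L)$, and is discarded at time $(l+3)L$. Its contribution to $\tilde\beta$ is $\sum_ja_j\big(\zeta\,(V-ij\omega R/\tau)-\zeta'\big)z_j$. The resulting closure has $6N+9$ variables and error at most $CN^{-\tau}$ for all time. ∎

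### 4.3. Proof of Theorem 3.3

Let $\Phi$ be quadratic and $\mu_0=\delta_r$. On compact subintervals of $[0,T_*)$, the process $\lambda$ is bounded by a deterministic constant. Dynkin's formula therefore applies to the moments $m_j=\mathbf E[\lambda^j]$, and gives

$$
\dot m_j=j\Big(\frac b\tau+I\Big)m_{j-1}+\Big(\frac j\tau-1\Big)m_{j+1}+r^jm_1,\qquad m_0=1.
$$

If $\tau$ is an integer, the equations for $m_1,\dots,m_\tau$ close, and $\beta_I=m_1$. The invariance of a space of polynomials used here is the mechanism of quasi-exact solvability [20].

Conversely, Theorem 3.1 excludes an exact closure in the leaky case, and in the quadratic case with $T>T_*$. It remains to treat quadratic neurons with non-integer $\tau$.

Suppose that an exact closure exists. Add dummy variables to make $n$ large, and take $I_0=A/2$ and any $t_1\in(0,T)$. Step 1 of the quadratic proof of Proposition 4.1 gives a nonzero, compactly supported $\sigma$. Exactness gives $\mathcal G=0$, so $\Delta=0$ by (4.5).

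Formula (4.8) holds for $t$ near $t_1$, and shows that $H(u)=0$ for all large $u$. For such $u$,

$$
H(u)=\sum_{j\ge0}(-1)^j\binom\tau j u^{\tau-j}\int v^j\,\sigma(dv).
$$

None of these binomial coefficients vanishes. So all moments of $\sigma$ vanish, and $\sigma=0$, a contradiction. ∎

### 4.4. Proof of Theorem 3.4

We first estimate the dependence of the rate on the input. Put $p=\min(1,\tau)$ in the quadratic case and $p=1$ in the leaky case. Constants may now depend on $T$.

**Lemma 4.8 (Changing the input).** *Let $\mu_0$ be regular, and let $I,\tilde I$ be inputs as in Section 4.2. Put $d(t)=\sup_{u\le t}|\int_0^u(I-\tilde I)|$. Then, for $t\le T$,*

$$
\Big|\int_0^t(\beta_I-\beta_{\tilde I})\Big|\le C\int_0^td(u)\,du,\qquad|\beta_I(t)-\beta_{\tilde I}(t)|\le C\,d(t)^p .
$$

*Proof.* Apply Lemma 4.7 on $[0,t]$, taking for $\tilde S$ the survival kernel of $\tilde I$. It suffices to show that $\delta_0\le C\int_0^td$ and $\delta_1\le Cd(t)^p$.

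In the leaky case, both bounds follow from $|v(u,s)-\tilde v(u,s)|\le Cd(u)$ and the exponential decay in (4.11).

In the quadratic case, compare solutions $y,\tilde y$ of (2.1) for the two inputs, with the same initial data. Integrate the term containing $I-\tilde I$ by parts and apply Gronwall's lemma. This gives, up to time $t$,

$$
|\dot y-\dot{\tilde y}|\le Cd(t),\qquad|y-\tilde y|\le C\int_0^td. \tag{4.20}
$$

The function $Y=S^{1/\tau}$ is $y$ stopped at its first zero, and it decreases in time. So $|Y-\tilde Y|\le C\int_0^td$. Where $Y$ and $\tilde Y$ are not both zero,

$$
|S-\tilde S|\le C|Y-\tilde Y|\max(Y,\tilde Y)^{\tau-1}.
$$

Lemma 4.5 gives $\int_{\{Y>0\}}Y^{\tau-1}ds\le C$, and likewise for $\tilde Y$. The bound on $\delta_0$ follows.

By (4.20), the two frames on $[-L,T]$ and their angles differ by at most $C_0d$, where $d=d(t)$. In view of (4.12), it remains to bound $\int|g^{(j)}(\theta)-g^{(j)}(\tilde\theta)|\,ds$ for $j=0,1$. The region $|\theta-\pi/2|\le2C_0d$ contributes $O(d^\tau)$. Elsewhere we use the mean value theorem with

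$$
|g'(\theta)|\le C|\theta-\pi/2|^{\tau-1},\qquad|g''(\theta)|\le C\big(1+|\tau-1|\,|\theta-\pi/2|^{\tau-2}\big).
$$

That region contributes $O(d+d^\tau)$. Hence $\delta_1\le Cd^p$. ∎

*Proof of part 1.* Put $\bar w=\sup_x\int w(x,y)\,dy$.

**Existence and uniqueness.** For a bounded input $I\ge0$ and $K>r$, apply Dynkin's formula to $\min(\lambda,K)$. Since $\lambda\min(\lambda,K)\ge K\lambda-K^2$, we obtain

$$
(K-r)\int_0^T\beta_I\le C_K+\int_0^TI .
$$

Take $K=\sup r+\bar w+1$ and $B_1=C_K+AT$. Consider the map sending a nonnegative field of rates $\beta$ to the rates produced by the inputs $J+\int w\beta$. It preserves the condition $\sup_x\int_0^T\beta(x,t)\,dt\le B_1$. By Lemma 4.6, its values are then bounded by a constant $B$ independent of $J$.

The nonnegative fields satisfying both bounds form a complete space for the distance $\sup_{x,t}e^{-\kappa t}|\int_0^t(\beta_1-\beta_2)|$. By Lemma 4.8, the map is a contraction for large $\kappa$. The same estimate gives uniqueness among bounded solutions.

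**Approximation.** At each site use (4.16) or (4.19), constructed for inputs in $[-b/(2\tau),A+\bar wB+1]$. Drive it by $\tilde I=J+\int w\tilde\beta$. Picard iteration in the supremum norm gives a solution for as long as $\tilde I$ stays in this range.

Let $d(t)=\sup_x\sup_{u\le t}|\int_0^u(\tilde I-I)|$. At each site write

$$
\tilde\beta-\beta=(\tilde\beta-\beta_{\tilde I})+(\beta_{\tilde I}-\beta_I).
$$

The integrated bounds of Lemmas 4.7 and 4.8 give $d(t)\le C\delta_0+C\int_0^td$, so $d\le C\delta_0$. Their uniform bounds then give

$$
|\tilde\beta-\beta|\le C(\delta_1+\delta_0^{\,p}).
$$

In the leaky case this is at most $C^N/N!$. In the quadratic case it is at most $CN^{-\tau}$, by (4.18) and $(\tau+1)p\ge\tau$. For large $N$, the input $\tilde I$ therefore starts and stays strictly inside the permitted range, and the solution extends to time $T$. ∎

*Proof of part 2.* Let $I_0$ be the total input at $x$ under a constant stimulus $J_0\in(0,A)$. In the quadratic case take $J_0$ close to $A$. In the leaky case $I_0$ is continuous, and we choose $J_0$ with $\Phi(r)/\tau+I_0(0)\ne0$. Proposition 4.1 then applies for small $t_1$ and $a_0$.

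A stimulus confined to $x$ does not change the recurrent input. In that case the conclusion follows as for Theorem 3.1.

Now consider a uniformly stimulated homogeneous field, and a closure with worst-case $L^1$ error $\mathcal E$. The stimulus $J[I]=I-\bar w\beta_I$ produces the total input $I$. By Lemma 4.8, it is continuous in $I$, and it lies in $[0,A]$ if $\|I-I_0\|_\infty\le a_0$ with $a_0$ small.

Apply Proposition 4.1 to $Z(I)=Z_{t_1}(J[I])$. If $p<1$, first append to $Z$ the $n$ numbers $\int_{t_1}^{s_j}\beta_I$, where $s_j=t_1+j(T-t_1)/n$. This doubles the dimension, which only changes the constants. Write $\beta_\pm=\beta_{I_\pm}$.

Let $\hat J$ equal $J[I_-]$ up to time $t_1$ and $J[I_+]$ afterwards. Let $\hat\beta$ and $\hat I$ be the resulting rate and total input. After $t_1$ the closure gives the same output for $\hat J$ and $J[I_+]$, so $\|\hat\beta-\beta_+\|_{L^1(t_1,T)}\le2\mathcal E$.

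The difference $\hat I-I_-$ vanishes up to $t_1$ and equals $\bar w(\hat\beta-\beta_+)$ afterwards. Let $d$ be the function of Lemma 4.8 for this pair of inputs. That lemma gives

$$
\mathcal G\le2\mathcal E+C\,d(T)^p. \tag{4.21}
$$

If $p=1$, then $d(T)\le2\bar w\mathcal E$. Hence $\mathcal E\ge c\,\mathcal G$, as required.

If $p=\tau<1$, Lemma 4.8 and $\|P\|_\infty\le C/n$ give $\|\beta_+-\beta_-\|_\infty\le Cn^{-\tau}$. The integral $\int_{t_1}^t(\beta_+-\beta_-)$ vanishes at every $s_j$, so it is $O(n^{-1-\tau})$ throughout $[t_1,T]$. Writing $\hat\beta-\beta_+=(\hat\beta-\beta_-)+(\beta_--\beta_+)$ and using Lemma 4.8 again, we obtain

$$
d(t)\le Cn^{-1-\tau}+C\int_0^td .
$$

Thus $d(T)^p=O(n^{-\tau-\tau^2})$. Since $\mathcal G\ge cn^{-\tau}$, inequality (4.21) gives $\mathcal E\ge cn^{-\tau}$ for large $n$. Small $n$ follow by adding dummy variables. ∎
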